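\documentclass[10pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}

\title{Unicity conditions and a folk theorem\\ for sender-receiver stopping games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the sender-receiver stopping games of Aradhye, Flesch, Staudigl and Vermeulen, in which states are iid and both payoffs increase with the state at which the receiver quits. In the regular strategy profile the sender recommends his own optimal stopping rule and the receiver obeys. For patient players this profile is known to be the unique responsive Perfect Bayesian Equilibrium (PBE), where in the infinite horizon only essentially Markov profiles are admitted. We replace patience by a necessary and sufficient condition. For every horizon and discount factor (less than one if the horizon is infinite), the conclusion holds if and only if the receiver strictly prefers the regular profile to quitting without advice.

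We then remove the Markov restriction from the discounted infinite horizon game. Unicity survives under an explicit condition, which is the best possible among conditions that involve the sender only through his optimal threshold. It fails in every game once the players are patient enough, and a folk theorem takes its place. As the discount factor tends to one, responsive PBE payoffs approximate every point of an explicit set whose convex hull contains all PBE payoffs. This set is the exact limit whenever it is convex, for instance when one payoff function is a convex or concave transformation of the other.
\end{abstract}

JEL Classification: C73; D82; D83

\emph{Keywords:} Sender-receiver games, Stopping games, Cheap talk, Folk theorem

\section{Introduction}

A decision maker who has to time an irreversible action often depends on an expert who sees the current opportunity and cannot prove how good it is. The two may agree on which opportunities are better and still disagree on how long it is worth waiting. One would like to know when advice is credible in this situation, and who benefits from it.

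Aradhye, Flesch, Staudigl and Vermeulen \cite{AFSV} model the situation as a \emph{sender-receiver stopping game}. In every period the sender (he) sees a new state and recommends continuing or quitting, and the receiver (she) decides. They study \emph{responsive} Perfect Bayesian Equilibria (PBE), in which the recommendation always affects the decision. Their main result is that, above some bound on the discount factor, the only responsive PBE is the \emph{regular strategy profile}, in which the receiver obeys and the sender uses his favorite stopping rule.\footnote{See \cite[Theorems 3 and 5]{AFSV}. All our comparisons and result numbers refer to the arXiv version of that paper.}

This result has three limitations. The bound on the discount factor is only sufficient. In the infinite horizon, it is shown to be less than one only under a Lipschitz condition. Most importantly, unicity in the infinite horizon is proved only among \emph{essentially Markov} profiles, whose continuation payoffs do not depend on the history. This prevents the receiver from rewarding or punishing past advice.

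\subsection{Our contribution}

We work in the same model and add no assumption on the payoff functions. Let $\mu$ be the receiver's payoff from quitting at once without advice, and let $W_T$ be her payoff under the regular profile with horizon $T\ge2$. The discount factor is $\delta$, with $\delta<1$ if $T=\infty$. Our first two findings give the exact form of the main result of \cite{AFSV}.
\begin{itemize}
\item[(i)] In the finite horizon, the regular profile is the unique responsive PBE if and only if $W_T>\mu$. In every other case we determine whether there is no responsive PBE or a continuum of them (Theorem \ref{thm:fin}).
\item[(ii)] In the infinite horizon, the same holds among essentially Markov profiles (Theorem \ref{thm:markov}). The condition $W_\infty>\mu$ is met for all $\delta$ close to one, with no Lipschitz condition.
\end{itemize}
The other two findings concern the infinite horizon without the Markov restriction.
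\begin{itemize}
\item[(iii)] We give an explicit condition under which the regular profile is unique among \emph{all} responsive PBEs. No weaker condition that involves the sender only through his optimal threshold suffices (Theorem \ref{thm:all}). If this threshold is at most the receiver's optimal threshold, unicity holds if and only if $\delta W_\infty<\mu$.
\item[(iv)] Patient players have infinitely many responsive PBEs in every game. As $\delta\to1$, their payoffs approximate every point of an explicit set $S$, and all PBE payoffs lie in the convex hull of $S$ (Theorem \ref{thm:folk}). This determines the limit range of each player's payoff in every game. It determines the limit set of payoff pairs if $S$ is convex, or if a public lottery is available before play starts.
\end{itemize}
So, for patient players, the conclusion that the sender obtains his best payoff depends on the Markov restriction. Without it he can even be worse off than with no communication.

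\subsection{Related literature}

The closest work is \cite{AFSV}. We take from it the model, the regular profile and the properties of its thresholds. Our proofs of Theorems \ref{thm:fin} and \ref{thm:markov} refine its induction arguments. Theorems \ref{thm:all} and \ref{thm:folk} require different methods.

Dynamic versions of the model of Crawford and Sobel \cite{CS} in which the receiver acts in every period are studied in \cite{RSV,MS,KLR,Jain}. These papers describe sets of equilibrium payoffs, and \cite{RSV,Jain} discipline the sender by quotas on his messages. In a stopping game only one state is ever paid out, so payoffs cannot be averaged over many decisions. We build equilibria from continuation payoffs, in the manner of Abreu, Pearce and Stacchetti \cite{APS}.

Grenadier, Malenko and Malenko \cite{GMM} compare communication with delegation in a timing problem with a persistent private type. Our comparison of $W_T$ with $\mu$ is in the same spirit. Kov\'a\v{c}, Kr\"ahmer and Tatur \cite{KKT} study stopping without transfers when the principal can commit. Random rejection of advice by an indifferent receiver, which drives our constructions, appears in a static game in Che, Dessein and Kartik \cite{CDK}.

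Section \ref{sec:model} recalls the model and Section \ref{sec:reg} the regular profile. The results are stated in Sections \ref{sec:fin} and \ref{sec:inf}. Examples and concluding remarks follow in Sections \ref{sec:ex} and \ref{sec:con}, and the theorems are proved in Section \ref{sec:proofs}.

\section{The model}\label{sec:model}

\subsection{The game}

Fix a horizon $T\in\{2,3,\ldots\}\cup\{\infty\}$ and a discount factor $\delta\in(0,1]$, with $\delta<1$ if $T=\infty$. Let $f,g\colon[0,1]\to\mathbb{R}_+$ be continuous and strictly increasing, with $f(0)=g(0)=0$. The states $\theta^1,\theta^2,\ldots$ are independent and uniform on $[0,1]$.\footnote{Any continuous and strictly increasing distribution function reduces to this case by passing to quantiles, see \cite[Appendix C]{AFSV}.}

In period $t$ the sender privately observes $\theta^t$ and sends one of the messages $m_c$ (continue) and $m_q$ (quit). The receiver then continues or quits. Quitting ends the game with payoffs $\delta^{t-1}f(\theta^t)$ for the sender and $\delta^{t-1}g(\theta^t)$ for the receiver. Endless play pays zero. If $T$ is finite, the message $m_q$ and quitting are compulsory in period $T$, and all conditions on strategies below concern the earlier periods.

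\subsection{Strategies and expected payoffs}

By a \emph{history} $h$ we mean a sequence of past messages. A \emph{private history} also lists the past states. A strategy $\sigma$ of the sender specifies, measurably, the probability of each message given the private history and the current state. A strategy $\tau$ of the receiver specifies, for every $h$, the probabilities $p_h$ and $q_h$ of \emph{continuing} after $m_c$ and after $m_q$ respectively. Continuation payoffs are evaluated before the current state is drawn, and are discounted to the current period.

\subsection{Perfect Bayesian equilibrium}

\begin{definition}[\cite{AFSV}]
A profile $(\sigma,\tau)$ is a PBE if $\sigma$ maximizes the sender's continuation payoff after every private history, and $\tau$ maximizes the receiver's continuation payoff after every history. Her belief about past states follows Bayes' rule whenever possible. The strategy $\tau$, and the PBE, are \emph{responsive} if $p_h>q_h$ for every $h$.
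\end{definition}

Given $\tau$, the sender's optimal continuation payoff depends only on $h$, because past states affect neither future states nor the receiver's behavior. We write $u(h)$ for the sender's continuation payoff and $w(h)$ for the receiver's. In unicity statements we identify strategies of the sender that agree, after every private history, for almost every current state.

\subsection{Terminology for strategies}

The sender has \emph{threshold} $\alpha_h\in[0,1]$ at $h$ if, whatever the past states, he sends $m_c$ below $\alpha_h$ and $m_q$ above $\alpha_h$. The receiver \emph{obeys} at $h$ if $p_h=1$ and $q_h=0$. A profile is \emph{essentially Markov} if both continuation payoffs depend only on the period. It has \emph{full support} if the sender has a threshold in $(0,1)$ at every history. In that case Bayes' rule determines all beliefs.

\section{The regular strategy profile}\label{sec:reg}

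Let $\mu=\int_0^1 g$, and define the conditional means
\[
V(x)=\frac1x\int_0^x g,\qquad L(x)=\frac1{1-x}\int_x^1 g,\qquad F(x)=\frac1{1-x}\int_x^1 f .
\]
They extend to continuous and strictly increasing functions on $[0,1]$, with $V(0)=0$ and $V(1)=L(0)=\mu$. Let $a\in(0,1]$ be the solution of $V(a)=\delta\mu$. Following \cite{AFSV}, put
\[
G(x)=xf(x)+\int_x^1 f=\int_0^1\max\{f(\theta),f(x)\}\,d\theta,\qquad H(x)=f^{-1}(\delta G(x)),
\]
and let $b_1=0$ and $b_{n+1}=H(b_n)$. We use the following facts from \cite[Lemmas 7 and 8]{AFSV}. The functions $G$ and $H$ are strictly increasing. The function $H$ has a unique fixed point $\beta>0$, and $H(x)-x$ has the sign of $\beta-x$. We have $\beta<1$ if $\delta<1$, and $\beta\to1$ as $\delta\to1$. Finally, $b_1<b_2<\cdots<\beta$.

In the \emph{regular profile} the receiver always obeys. The sender uses threshold $b_n$ when $n$ periods are left, counting the current one, and threshold $\beta$ if $T=\infty$. This solves the stopping problem he would face if he decided himself. Hence his payoff, $G(b_n)$ or $G(\beta)$, is an upper bound on his payoff under any profile. The receiver's payoff is $W_n$ or $W_\infty$, where
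\[
W_1=\mu,\qquad W_n=\delta b_nW_{n-1}+\int_{b_n}^1 g,\qquad W(x)=\frac{1}{1-\delta x}\int_x^1 g,\qquad W_\infty=W(\beta).
\]
Here $W(x)$, defined for $\delta<1$, is her payoff from obeying a sender with constant threshold $x$. Since $\int_x^1g=\mu-xV(x)$, we have
\begin{align}
W_n-\mu&=b_n\big[\delta W_{n-1}-V(b_n)\big]=b_n\big[\delta(W_{n-1}-\mu)+V(a)-V(b_n)\big],\label{eq:Wn}\\
W(x)-\mu&=x\big[\delta W(x)-V(x)\big]=\frac{x}{1-\delta x}\big[V(a)-V(x)\big].\label{eq:W}
\end{align}
In particular, $W_2-\mu$ has the sign of $a-b_2$, and $W_\infty-\mu$ has the sign of $a-\beta$.

\begin{prop}\label{prop:reg}
The following statements hold.
\begin{itemize}
\item[{[1]}] If $W_n\le\mu$ for some $n\ge2$, then $W_k<\mu$ for all finite $k>n$.
\item[{[2]}] As $\delta\to1$, we have $(1-\delta)/(1-\beta)\to0$ and $W_\infty\to g(1)$. For all $\delta<1$ close enough to $1$, we have $W_T>\mu$ simultaneously for all $2\le T\le\infty$.
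\item[{[3]}] Let $\delta<1$. There is $\gamma\in(0,1)$ with $g(\gamma)=\delta W(\gamma)$ such that $W$ is strictly increasing on $[0,\gamma]$ and strictly decreasing on $[\gamma,1]$. If $f/g$ is nonincreasing on $(0,1]$, then $\beta\le\gamma$.
\end{itemize}
\end{prop}

\begin{proof}
[1] We may take $n\ge2$ minimal. Then $W_{n-1}\ge\mu$, so \eqref{eq:Wn} gives $b_n\ge a$. Thus $b_k>a$ for $k>n$, and the claim follows from \eqref{eq:Wn} by induction.

[2] The equation $f(\beta)=\delta G(\beta)$ can be written as
\[
\frac{1-\delta}{1-\beta}=\delta\,\frac{F(\beta)-f(\beta)}{f(\beta)}.
\]
The right side tends to $0$ because $\beta\to1$. Hence $W_\infty=L(\beta)\big/\big(1+\beta\frac{1-\delta}{1-\beta}\big)\to g(1)>\mu$. Once $W_\infty>\mu$, we have $b_n<\beta<a$ for all $n$, and \eqref{eq:Wn} gives $W_n>\mu$ for $n\ge2$.

[3] Let $\gamma$ be the fixed point of $H$ when $f$ is replaced by $g$. The derivative
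\[
W'(x)=\frac{\delta W(x)-g(x)}{1-\delta x}=\frac{\delta\big(xg(x)+\int_x^1g\big)-g(x)}{(1-\delta x)^2}
\]
has the sign of $\gamma-x$. If $f/g$ is nonincreasing, then $1-\delta\beta=\frac{\delta}{f(\beta)}\int_\beta^1f\le\frac{\delta}{g(\beta)}\int_\beta^1g$. So $W'(\beta)\ge0$.
\end{proof}

The number $\gamma$ is the threshold that the receiver would use if she saw the states.

\section{Existence and unicity of PBE, finite horizon}\label{sec:fin}

The receiver has an incentive constraint in every period. It turns out that one comparison, made before the game starts, decides all of them.

\begin{theorem}\label{thm:fin}
Let $2\le T<\infty$ and $\delta\in(0,1]$.
\begin{itemize}
\item[{[1]}] The regular profile is a PBE if and only if $W_T\ge\mu$.
\item[{[2]}] It is the unique responsive PBE if and only if $W_T>\mu$.
\item[{[3]}] Suppose that $W_T\le\mu$. If $W_n=\mu$ for some $n$ with $\min\{3,T\}\le n\le T$, there is a continuum of responsive PBEs. Otherwise there is none.
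\end{itemize}
\end{theorem}

To compare this with \cite[Theorem 3]{AFSV}, iterate \eqref{eq:Wn}:
\[
W_T-\mu=\sum_{n=2}^T\delta^{T-n}\,b_n\cdots b_T\,\big[\delta\mu-V(b_n)\big].
\]
The earlier theorem asks that the smallest bracket, $\delta\mu-V(b_T)$, be nonnegative at the given discount factor and at all larger ones. What is needed is that the weighted sum be positive at the given discount factor.\footnote{For $T=2$, unicity fails when $\delta\mu=V(b_2)$, and for $T=\infty$ it fails when $\delta\mu=V(\beta)$. These boundary cases have to be excluded from \cite[Theorems 3 and 5]{AFSV}.}

\section{Existence and unicity of PBE, infinite horizon}\label{sec:inf}

In this section $T=\infty$ and $\delta\in(0,1)$.

\subsection{Essentially Markov profiles}

\begin{theorem}\label{thm:markov}
The following statements hold.
\begin{itemize}
\item[{[1]}] The regular profile is a PBE if and only if $W_\infty\ge\mu$.
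\item[{[2]}] It is the unique essentially Markov responsive PBE if and only if $W_\infty>\mu$.
\item[{[3]}] Suppose that $W_\infty\le\mu$. If $W_2>\mu$, there is a continuum of essentially Markov responsive PBEs. Otherwise there is none.
\end{itemize}
\end{theorem}

By Proposition \ref{prop:reg}.2, the condition in [2] holds for patient players in every game. So the Lipschitz assumption in \cite[Lemma 9]{AFSV} is not needed.

\subsection{Arbitrary profiles}

If $W_\infty\le\mu$, Theorem \ref{thm:markov} already shows that the regular profile is not the unique responsive PBE. Items [2]--[4] below cover all other cases. Put
\[
\overline W=\max_{0\le x\le\beta}W(x)=W(\min\{\beta,\gamma\}).
\]

\begin{theorem}\label{thm:all}
The following statements hold.
\begin{itemize}
\item[{[1]}] In every PBE, responsive or not, the receiver obtains at most $\overline W$.
\item[{[2]}] If $\delta W_\infty<\mu<W_\infty$ and $\delta\overline W\le\mu$, the regular profile is the unique responsive PBE.
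\item[{[3]}] If $\delta W_\infty\ge\mu$, there are infinitely many responsive PBEs with distinct payoffs. If the inequality is strict, they can be chosen with full support.
\item[{[4]}] If $\delta W_\infty<\mu<W_\infty$ and $\delta\overline W>\mu$, then $f$ can be changed on $[0,\beta)$, leaving $\beta$ unchanged, so that the game has a responsive PBE that is not regular.
\end{itemize}
\end{theorem}

Thus, for given $g$, $\delta$ and $\beta$, the condition in [2] is necessary and sufficient for the regular profile to be the unique responsive PBE for every $f$ with threshold $\beta$. In two cases we obtain a criterion for each individual game.

\begin{corollary}\label{cor:exact}
If $\beta\le\gamma$, the regular profile is a PBE that is best for both players among all PBEs, and it is the unique responsive PBE if and only if $\delta W_\infty<\mu$. If $\delta\le\frac12$, it is the unique responsive PBE if and only if $W_\infty>\mu$.
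\end{corollary}

Indeed, in the first case $\overline W=W_\infty>W(0)=\mu$. In the second, $\delta\overline W<\delta\mu/(1-\delta)\le\mu$.

The equilibria in [3] make the sender ask twice. The first time he recommends quitting, the receiver quits only with some probability. If she continues, she obeys him from then on. To earn this control the sender lowers his threshold, and this makes the receiver willing to overrule him.

\subsection{Patient players}

By Proposition \ref{prop:reg}.2, Theorem \ref{thm:all}.3 applies to every game when $\delta$ is close to one. We now describe which payoffs are then possible. Let $\cP_\delta\supseteq\cR_\delta\supseteq\cR_\delta^\circ$ be the sets of payoff pairs $(u,w)$ of all PBEs, of responsive PBEs, and of responsive PBEs with full support. Define
\[
\Gamma(x)=\big(F(x),L(x)\big),\qquad S=\Big\{\rho\,\Gamma(x)\;:\;0\le x\le1,\ \ \frac{\mu}{L(x)}\le\rho\le1\Big\}.
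\]
The point $\Gamma(x)$ is the undiscounted payoff from quitting at the first state above $x$, and the factor $\rho$ represents delay. The set $S$ is compact and does not depend on $\delta$. The regular payoff converges to its corner $\Gamma(1)=(f(1),g(1))$.

\begin{theorem}\label{thm:folk}
The following statements hold for all $f$ and $g$.
\begin{itemize}
\item[{[1]}] $\cP_\delta\subseteq\conv S$ for every $\delta\in(0,1)$.
\item[{[2]}] $\max_{v\in S}\dist(v,\cR_\delta)\to0$ as $\delta\to1$.
\item[{[3]}] $\dist(\Gamma(x),\cR^\circ_\delta)\to0$ as $\delta\to1$, for every $x\in[0,1]$.
\end{itemize}
\end{theorem}

No public randomization is used. The equilibria for [2] may contain periods in which one message is never sent. Those for [3] do not, so no restriction on beliefs after unexpected messages can remove them.

\begin{corollary}\label{cor:folk}
As $\delta\to1$, the following limits hold in Hausdorff distance, both for $\cR_\delta$ and for $\cP_\delta$.
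\begin{itemize}
\item[{[1]}] If $S$ is convex, the payoff set converges to $S$. This is the case if $f\circ g^{-1}$ is convex or concave.
\item[{[2]}] In every game, the convex hull of the payoff set converges to $\conv S$.
\item[{[3]}] In every game, the set of the sender's payoffs converges to $\big[\mu\min_xF(x)/L(x),\,f(1)\big]$, and the set of the receiver's payoffs converges to $[\mu,g(1)]$.
\end{itemize}
\end{corollary}

Items [1] and [2] follow from Theorem \ref{thm:folk} and Lemma \ref{lem:convex} in the Appendix. For [3], note that $S$ is connected, so it has the same projections on the axes as $\conv S$. The convex hull in [2] is the payoff set of the game preceded by one public lottery.

\section{Examples}\label{sec:ex}

We revisit the two games in \cite[Section 6]{AFSV}.

\begin{example}
Let $f(\theta)=\theta^2$ and $g(\theta)=\theta$. Then $\mu=\frac12$, $a=\delta$ and $b_2=\sqrt{\delta/3}$.

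Take $T=3$ and $\delta=0.36$. Then $b_3\approx0.3605>a$, so the condition of \cite{AFSV} fails. But $W_3-\mu=\frac12b_3[\delta b_2(\delta-b_2)+\delta-b_3]>0$, and the regular profile is the unique responsive PBE.

Now take $T=\infty$. We have $\delta=3\beta^2/(1+2\beta^3)=2\gamma/(1+\gamma^2)$ and $\gamma<\beta$. Put $D=(\sqrt3-1)/2\approx0.366$. There is no essentially Markov responsive PBE for $\delta\le\frac13$, a continuum for $\frac13<\delta\le D$, and exactly one for $\delta>D$.

Since $\delta\overline W=\gamma$, the regular profile is unique among all responsive PBEs for $D<\delta\le0.8$. The inequality $\delta W_\infty\ge\mu$ reduces to $3\beta^3+2\beta^2-\beta\ge1$, so there are infinitely many responsive PBEs for $\delta\ge0.815$. As $\delta\to1$, the payoff set converges to
\[
S=\Big\{(u,w)\;:\;\tfrac12\le w\le1,\ \ \tfrac13(4w^2-2w+1)\le u\le w\Big\}.
\]
\end{example}

\begin{example}
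Let $f(\theta)=\theta^2$, $g(\theta)=\theta^3$ and $T=\infty$. Since $f/g$ is decreasing, Corollary \ref{cor:exact} applies for every $\delta$. The regular profile is the best PBE for both players, and it is the unique responsive PBE if and only if $\delta(1+\beta-\beta^4)<1$. As $\delta\to1$, the set of the sender's responsive PBE payoffs converges to $[\frac14,1]$. Without communication he would obtain $\frac13$.
\end{example}

\section{Concluding remarks}\label{sec:con}

Patience affects the infinite horizon game in two ways. When $W_\infty\ge\mu$, advice is valuable enough for the receiver to obey it. When $\delta W_\infty\ge\mu$, future advice is also valuable enough for her to overrule a recommendation to quit, and unicity is lost.

We leave two questions open. In the region of Theorem \ref{thm:all}.4 we do not decide unicity for each individual $f$. If $S$ is not convex and there is no public lottery, we only locate the limiting payoffs between $S$ and $\conv S$. Our arguments use the independence of the states, and do not cover the Markov chain extension proposed in \cite{AFSV}.

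\section{The proofs}\label{sec:proofs}

\subsection{Equilibrium conditions}

At history $h$ and state $\theta$, the sender's gain from sending $m_q$ instead of $m_c$ is
\[
\Delta_h(\theta)=(p_h-q_h)f(\theta)+\delta q_hu(hm_q)-\delta p_hu(hm_c).
\]

\begin{lemma}\label{lem:eq}
Let $\tau$ be responsive. Then $(\sigma,\tau)$ is a PBE if and only if, at every $h$, the sender has a threshold $\alpha_h$ and the following conditions hold.
\begin{itemize}
\item[{[S]}] $\Delta_h\le0$ on $[0,\alpha_h)$ and $\Delta_h\ge0$ on $(\alpha_h,1]$.
\item[{[C]}] If $\alpha_h>0$, then $V(\alpha_h)\le\delta w(hm_c)$, with equality if $p_h<1$.
\item[{[Q]}] If $\alpha_h<1$, then $L(\alpha_h)\ge\delta w(hm_q)$, with equality if $q_h>0$.
\end{itemize}
In that case $u(h)>0$ and
\begin{equation}\label{eq:w}
w(h)=\alpha_h\delta w(hm_c)+(1-\alpha_h)L(\alpha_h)=\mu+\alpha_h\big[\delta w(hm_c)-V(\alpha_h)\big]\ge\mu .
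\end{equation}
If moreover $q_h=0$, then $0<\alpha_h\le\beta$ and
\begin{equation}\label{eq:u}
f(\alpha_h)=\delta u(hm_c),\qquad u(h)=(1-p_h)G(0)+p_hG(\alpha_h)>G(0).
\end{equation}
\end{lemma}

\begin{proof}
The horizon is finite or payoffs are discounted, so the one-shot deviation principle applies. As $\Delta_h$ is strictly increasing, the sender's optimality amounts to a threshold satisfying [S]. Beliefs about past states are then irrelevant. Quitting gives the receiver $V(\alpha_h)$ after $m_c$ and $L(\alpha_h)$ after $m_q$. Since $p_h>0$ and $q_h<1$, her optimality amounts to [C] and [Q], and \eqref{eq:w} follows.

Sending $m_q$ guarantees the sender $(1-q_h)G(0)>0$. If $q_h=0$, then $\Delta_h=p_h[f-\delta u(hm_c)]$, where $0<\delta u(hm_c)\le\delta G(\beta)=f(\beta)$. This determines $\alpha_h$. Finally, $u(h)=\int_{\alpha_h}^1f+p_h\alpha_hf(\alpha_h)+(1-p_h)\int_0^{\alpha_h}f$, which is \eqref{eq:u}.
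\end{proof}

The continuation of a responsive PBE after any history is therefore again a responsive PBE.

The next two proofs use the following notation. If $b_2<a\le x\le\beta$, then $\delta G(0)<f(a)\le\delta G(x)$. So there is $\pi(x)\in(0,1]$ with
\begin{equation}\label{eq:pi}
\delta\big[(1-\pi(x))G(0)+\pi(x)G(x)\big]=f(a).
\end{equation}

\subsection{The proof of Theorem \ref{thm:fin}}

\textbf{Step 1.} \emph{The regular profile.} For $n\ge2$ we have $\delta W_{n-1}<L(b_n)$. Indeed, $W_1=L(b_1)$. If $W_{n-1}\le L(b_{n-1})$, then $\delta W_{n-1}<L(b_n)$, and hence $W_n=b_n\delta W_{n-1}+(1-b_n)L(b_n)\le L(b_n)$.

So the regular profile satisfies [Q], and it satisfies [S] by construction. By \eqref{eq:Wn}, it satisfies [C] if and only if $W_n\ge\mu$ for all $n\le T$. By Proposition \ref{prop:reg}.1 this is equivalent to $W_T\ge\mu$, which proves [1].

\textbf{Step 2.} \emph{Backward induction.} Take a responsive PBE. Suppose that the payoffs are $(G(b_{n-1}),W_{n-1})$ at all histories with $n-1$ periods left, as is the case for $n=2$. At a history $h$ with $n$ periods left, [S] gives $\alpha_h=b_n\in(0,1)$, and Step 1 gives $q_h=0$. By [C] and \eqref{eq:Wn} we must have $W_n\ge\mu$. If $W_n>\mu$, then $p_h=1$ and the payoffs at $h$ are $(G(b_n),W_n)$.

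If $W_T>\mu$, then $W_n>\mu$ for $2\le n\le T$, so the PBE is regular. The converse in [2] will follow from [3].

\textbf{Step 3.} \emph{The case $W_T\le\mu$.} Let $n\ge2$ be minimal with $W_n\le\mu$. By Proposition \ref{prop:reg}.1, no other index $k\ge2$ has $W_k=\mu$. If $W_n<\mu$, Step 2 shows that there is no responsive PBE. So let $W_n=\mu$.

If $n=T$, the receiver is indifferent after $m_c$ in the first period of the regular profile. Any $p\in(0,1]$ in that period gives a responsive PBE.

If $3\le n<T$, then $b_2<a\le b_n$ by \eqref{eq:Wn}. Let $q=0$ throughout, and play the regular profile in the last $n-1$ periods. With $n$ periods left use threshold $b_n$ and $p=\pi(b_n)$. In all earlier periods use threshold $a$ and $p=\pi(a)$, except that $p\in(0,1]$ is arbitrary in period 1. Condition [S] holds by \eqref{eq:pi}. With $n$ or more periods left, [C] holds with equality and the receiver's payoff is $\mu$. Condition [Q] holds by Step 1 and because $\delta\mu<L(a)$. This gives a continuum of responsive PBEs.

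If $n=2<T$, then $a=b_2<1$, so $\delta<1$. Suppose that a responsive PBE exists. By Step 2, \eqref{eq:w} and \eqref{eq:u}, every history with two periods left has $w=\mu$ and $u>G(0)$. At a history $h$ with three periods left, [C] gives $\alpha_h\le a$, and then [Q] gives $q_h=0$. But now $f(\alpha_h)=\delta u(hm_c)>\delta G(0)=f(a)$, a contradiction. \qed

\subsection{The proof of Theorem \ref{thm:markov}}

The regular profile satisfies [S], and it satisfies [Q] because $\delta W_\infty<L(\beta)$. By \eqref{eq:W}, it satisfies [C] if and only if $W_\infty\ge\mu$. This proves [1].

\textbf{Step 1.} \emph{In an essentially Markov responsive PBE, $q_h=0$ for all $h$.} We adapt Step 4.2 of \cite[Claim 3]{AFSV} so that it needs no patience. Let $(u_t,w_t)$ be the payoffs in period $t$. By [S], the threshold in period $t$ is $\alpha_t=f^{-1}(\delta u_{t+1})\in(0,\beta]$. Let $A(t)$ be the statement $\delta w_{t+1}<L(\alpha_t)$. By [Q], it implies that $q_h=0$ in period $t$.

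We claim that $A(t+1)$ implies $A(t)$. Take a history $h$ in period $t+1$. If $p_h<1$, then $w_{t+1}=\mu\le L(\alpha_t)$ by [C] and \eqref{eq:w}. If $p_h=1$, then $\alpha_t=H(\alpha_{t+1})\ge\alpha_{t+1}$ by \eqref{eq:u}, and $w_{t+1}\le L(\alpha_{t+1})\le L(\alpha_t)$ by \eqref{eq:w} and $A(t+1)$. As $\delta<1$, the claim follows.

So if $A(t)$ fails, then $A(s)$ fails for all $s\ge t$. By [Q], $\delta w_{s+1}=L(\alpha_s)$ for these $s$, and \eqref{eq:w} gives $w_s=\delta w_{s+1}$. Payoffs are bounded, so $w_t=0$. This contradicts $w_t\ge\mu$.

\textbf{Step 2.} We distinguish three cases, which together prove [2] and [3].

Suppose that $W_\infty>\mu$, that is, $\beta<a$. Then $V(\alpha_t)<\delta\mu\le\delta w_{t+1}$, so $p_h=1$ for all $h$. The receiver always obeys, and the sender's best response has threshold $\beta$.

Suppose that $W_\infty\le\mu<W_2$, that is, $b_2<a\le\beta$. Use threshold $a$ and $q=0$ throughout, with $p=\pi(a)$ from period 2 on and an arbitrary $p\in(0,1]$ in period 1. From period 2 on the payoffs are $(f(a)/\delta,\mu)$. By Lemma \ref{lem:eq}, all these profiles are PBEs.

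Suppose that $W_2\le\mu$, that is, $a\le b_2$. In an essentially Markov responsive PBE, Step 1 and \eqref{eq:u} give $u_{t+1}>G(0)$, so $\alpha_t>b_2\ge a$. By \eqref{eq:w},
\[
0\le w_t-\mu<\delta(w_{t+1}-\mu)\qquad\text{for all }t.
\]
Hence $w_t$ is unbounded, which is impossible. \qed

\subsection{Four ways to construct equilibria}

From now on $T=\infty$. For a payoff pair $v=(u,w)$ with $\delta w\ge\mu$, put $\alpha(v)=L^{-1}(\delta w)\in[0,1)$. This is the threshold at which the receiver, after $m_q$, is indifferent between quitting and continuing to $v$. Call $v$ \emph{admissible} if $\delta w\ge\mu$ and $f(\alpha(v))<\delta u$. For admissible $v$, put
\[
\lambda(v)=\frac{\Phi(\alpha(v))}{\delta u-f(\alpha(v))}>0,\qquad\text{where }\ \Phi(x)=G(x)-f(x)=(1-x)\big(F(x)-f(x)\big).
\]

\begin{lemma}\label{lem:build}
Suppose that $W_\infty\ge\mu$. Let $v=(u,w)$ and $v'=(u',w')$ belong to $\cR_\delta$. Write $\alpha=\alpha(v)$ and $\lambda=\lambda(v)$ when these are defined.
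\begin{itemize}
\item[{[1]}] Let $x=f^{-1}(\delta u)$. If $\delta w'\le L(x)$, then $x\delta v+(1-x)\Gamma(x)\in\cR_\delta$.
\item[{[2]}] If $v$ is admissible and $f(\alpha)<\delta u'<\delta u$, then
\[
\delta\big((1-\lambda)u'+\lambda u,\ \alpha w'+(1-\alpha)w\big)\in\cR_\delta .
\]
\item[{[3]}] If $v$ is admissible, then $\cR_\delta$ contains the pair $(\hat u,\hat w)$ given by
\[
u-\hat u=\frac{(1-\delta)u}{1-\delta+\delta\lambda},\qquad w-\hat w=\frac{(1-\delta)w}{1-\delta\alpha}.
\]
Moreover, $f(\alpha)<\delta\hat u$.
\item[{[4]}] If $\delta w\ge\mu$, then $\delta v\in\cR_\delta$.
\end{itemize}
Item [1] also holds with $\cR^\circ_\delta$ in place of $\cR_\delta$. So do items [2] and [3] if $\delta w>\mu$.
\end{lemma}

\begin{proof}
To ``move to $v$'' means to play, from the next period on, a responsive PBE with payoff $v$. We check the conditions of Lemma \ref{lem:eq} at the new histories. We always take $p=1$. In [1]--[3] the new threshold is at most $\beta$, because $\delta u\le f(\beta)$. Since $\beta\le a$, condition [C] holds there as soon as the receiver's continuation payoff after $m_c$ is at least $\mu$.

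[1] Use threshold $x$ and $q=0$. Move to $v$ after $m_c$ and to $v'$ after $m_q$. Conditions [S] and [Q] hold by assumption, and the payoff is as stated.

[2] Choose $q\in(0,1)$ with $\delta u'=(1-q)f(\alpha)+q\delta u$. Use threshold $\alpha$, and move to $v'$ after $m_c$ and to $v$ after $m_q$. The sender's gain from $m_q$ is $(1-q)(f(\theta)-f(\alpha))$, so [S] holds. His payoff is
\[
\delta u'+(1-q)\Phi(\alpha)=\delta u'+\lambda\delta(u-u').
\]
Condition [Q] holds with equality, and \eqref{eq:w} gives the receiver's payoff.

[3] As $f(\alpha)<\delta u\le f(\beta)$, we have $\alpha<\beta$ and so $\delta G(\alpha)>f(\alpha)$. Define $q\in(0,1)$ and $\hat u$ by
\[
\frac{q}{1-q}=\frac{\delta G(\alpha)-f(\alpha)}{(1-\delta)\delta u},\qquad \hat u=\frac{(1-q)\Phi(\alpha)}{1-\delta}.
\]
Then
\begin{equation}\label{eq:hat}
\delta\hat u=(1-q)f(\alpha)+q\delta u,\qquad \hat u=\delta\hat u+(1-q)\Phi(\alpha).
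\end{equation}
Use threshold $\alpha$ and this $q$ up to and including the first message $m_q$, and then move to $v$. By \eqref{eq:hat}, the sender's payoff in the initial phase is $\hat u$, condition [S] holds, and $f(\alpha)<\delta\hat u$. Eliminating $q$ gives $(1-\delta)\hat u=\delta\lambda(u-\hat u)$, which is the stated formula. Condition [Q] holds with equality. So the receiver's payoff solves $\hat w=\alpha\delta\hat w+(1-\alpha)\delta w$, as stated. Finally, $\hat w=W(\alpha)\ge\mu$ by \eqref{eq:W}, which gives [C].

[4] We insert a responsive version of a babbling period (compare \cite[footnote 1]{AFSV}). Use threshold $1$. Move to $v$ after $m_c$, and start afresh after $m_q$. The payoff is $\delta v$. As $u>0$, we can choose $q<1$ with $(1-q)f(1)+q\delta^2u\le\delta u$, which is [S]. Condition [C] reads $\mu\le\delta w$, and [Q] is void. (The reaction to the unsent message $m_q$ is also optimal under the belief that the state is $g^{-1}(\delta^2w)$.)

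The last assertion holds because the new thresholds then lie in $(0,1)$.
\end{proof}

We denote the regular payoff by $v^*=(G(\beta),W_\infty)$. If $\delta W_\infty\ge\mu$, then $v^*\in\cR_\delta^\circ$. It is also admissible, since $\delta W_\infty<L(\beta)$ gives $\alpha(v^*)<\beta$.

\subsection{The proof of Theorem \ref{thm:all}}

\textbf{Item [1].} Fix a PBE. Let $M$ be the supremum of $w(h)$ over the histories that are reached with positive probability, and suppose that $M>\overline W$. Take such a history $h$.

If $p_h,q_h>0$, continuing is optimal after every message that is sent with positive probability. So $w(h)\le\delta M$. If $p_h=q_h=0$, then $w(h)=\mu\le\overline W$. Otherwise exactly one message $m$ may be followed by continuation. The sender then sends $m$ below $x=f^{-1}(\delta u(hm))\le\beta$ and the other message above $x$. Hence
\[
w(h)\le\delta xM+\int_x^1g=\delta xM+(1-\delta x)W(x).
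\]
In all three cases $w(h)\le\delta M+(1-\delta)\overline W$. Taking the supremum gives $M\le\overline W$, a contradiction.

\textbf{Item [2].} Fix a responsive PBE. Item [1], applied to its continuations, gives $w(h)\le\overline W$ for every $h$. We claim that $\delta w(h)<\mu$ for every $h$. If $\beta\le\gamma$, this holds because $\overline W=W_\infty$.

If $\gamma<\beta$, it suffices to exclude $w(h)=W(\gamma)$. By \eqref{eq:w},
\[
w(h)=\delta\alpha_hw(hm_c)+(1-\delta\alpha_h)W(\alpha_h).
\]
So $w(h)=W(\gamma)$ forces $\alpha_h=\gamma$ and $w(hm_c)=W(\gamma)$, and the same reasoning then applies at $hm_c$. Since $V(\gamma)<g(\gamma)=\delta W(\gamma)<L(\gamma)$, the receiver obeys at both histories. Now \eqref{eq:u} gives $f(\gamma)=\delta G(\gamma)$, so $\gamma=\beta$. This contradiction proves the claim.

By the claim and [C], we have $\alpha_h<1$ for every $h$. By the claim and [Q], we have $q_h=0$. Then $0<\alpha_h\le\beta<a$, so $V(\alpha_h)<\delta\mu\le\delta w(hm_c)$ and $p_h=1$. The receiver always obeys, and the PBE is regular. The regular profile is a PBE by Theorem \ref{thm:markov}.

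\textbf{Item [3].} Lemma \ref{lem:build}.3, applied to $v^*$, gives $v_1=(u_1,w_1)\in\cR_\delta$ such that $x_1=f^{-1}(\delta u_1)$ lies in $(\alpha(v^*),\beta)$. Given $v_n$ with $x_n=f^{-1}(\delta u_n)$ in this interval, we have $\delta W_\infty<L(x_n)$. So Lemma \ref{lem:build}.1 applies with $v=v_n$ and $v'=v^*$. It yields $v_{n+1}\in\cR_\delta$ with $u_{n+1}=G(x_n)$, that is, $x_{n+1}=H(x_n)\in(x_n,\beta)$. The pairs $v_n$ are therefore distinct. They lie in $\cR_\delta^\circ$ if $\delta W_\infty>\mu$.

\textbf{Item [4].} Here $\gamma<\beta<a$ and $\delta W(\gamma)>\mu$. Choose $N$ and $\varepsilon\in(0,\gamma)$ such that
\begin{equation}\label{eq:cycle}
\sum_{t=1}^N\delta^{t-1}\alpha_1\cdots\alpha_{t-1}\int_{\alpha_t}^1g>\frac\mu\delta\qquad\text{for all }\alpha_1,\ldots,\alpha_N\in[\gamma-\varepsilon,\gamma].
\end{equation}
Put $c=\delta^2\int_\beta^1f$ and $\eta=(1-\delta)\delta^N(\gamma-\varepsilon)^Nf(\beta)$. Change $f$ on $(0,\beta)$, keeping it continuous and strictly increasing, so that
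\[
f(\gamma-\varepsilon)<c\qquad\text{and}\qquad f(\gamma)>f(\beta)-\eta .
\]
The equation $f(\beta)=\delta G(\beta)$ is unaffected, so $\beta$ is unchanged. From here on $f$ and $G$ are the modified functions.

Consider the sender's stopping problem when time cycles through phases $1,\ldots,N+1$ and stopping is forbidden in phase $N+1$. Let $u_t\le G(\beta)$ be its value in phase $t$. Then $u_{N+1}=\delta u_1$. For $t\le N$ we have $u_t=G(\alpha_t)$, where $f(\alpha_t)=\delta u_{t+1}$. Since $\delta u_{t+1}\ge\delta^2G(0)\ge c$, we get $\alpha_t>\gamma-\varepsilon$.

Let $d_t=f(\beta)-f(\alpha_t)\ge0$. Then $d_N\ge(1-\delta)f(\beta)$, and for $t<N$,
\[
d_t=\delta\big[G(\beta)-G(\alpha_{t+1})\big]\ge\delta\alpha_{t+1}d_{t+1}.
\]
So $d_t\ge\eta$, and hence $\alpha_t<\gamma$, for all $t\le N$.

Now define a profile. In phase $t\le N$ the threshold is $\alpha_t$ and the receiver obeys. The message $m_c$ leads to phase $t+1$, and $m_q$ leads to the regular profile. Phase $N+1$ is the waiting period of Lemma \ref{lem:build}.4, with $m_c$ leading to phase 1.

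Condition [S] holds by construction, and [Q] holds because $\delta W_\infty<\mu$. Let $w_t$ be the receiver's payoff in phase $t$. By \eqref{eq:cycle}, $w_{N+1}=\delta w_1>\mu$, which gives [C] in phase $N+1$. If $w_{t+1}\ge\mu$, then $\alpha_t<a$ gives [C] in phase $t$, and $w_t=\mu+\alpha_t[\delta w_{t+1}-V(\alpha_t)]\ge\mu$. So [C] holds in all phases. The profile is a responsive PBE, and it is not regular. \qed

\subsection{The proof of Theorem \ref{thm:folk}}

\textbf{Step 1.} \emph{Item [1].} Fix a PBE with payoff $v=(u,w)$. At a history $h$ with $p_h=q_h$, the probability of quitting does not depend on the state. If $p_h\ne q_h$, then $\Delta_h$ is strictly monotone, and the sender uses the message with the higher quitting probability exactly above some threshold $x_h$. In both cases the quitting probability is, almost everywhere, a nonnegative constant plus a nonnegative multiple of $\mathbf 1\{\theta>x_h\}$.

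The current state is independent of the event that $h$ is reached. Summing over $h$, we see that $v$ is a nonnegative combination of $\Gamma(0)$ and the points $\Gamma(x_h)$. The total weight $\rho$ is the discounted probability of quitting, so $\rho\le1$. Thus $v=\rho z$ with $z=(z_1,z_2)$ in the compact set $\conv\Gamma([0,1])\subseteq\conv S$. Write $z=\sum_ic_i\Gamma(y_i)$ as a convex combination. Then
\[
\frac{\mu}{z_2}\,z=\sum_i\frac{c_iL(y_i)}{z_2}\cdot\frac{\mu}{L(y_i)}\Gamma(y_i)\in\conv S .
\]
The receiver can quit at once, so $\rho z_2=w\ge\mu$. Hence $v$ lies between $(\mu/z_2)z$ and $z$, and $v\in\conv S$.

We turn to [3]. Every sequence of discount factors tending to $1$ has a subsequence along which the closures of $\cR^\circ_\delta$ converge, in Hausdorff distance, to a compact set $E$. It suffices to show that each such $E$ contains $\Gamma(x)$ for all $x\in(0,1)$. In Steps 2--4 all limits are taken along this subsequence.

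\textbf{Step 2.} \emph{For every $x\in(0,1)$, the set $E$ contains a point $(u,L(x))$ with $u\ge f(x)$.}

By Proposition \ref{prop:reg}.2, $\delta W_\infty>L(x)>\mu$ for $\delta$ close to $1$. Let $v_0=v^*$. As long as $\delta w_n\ge L(x)$, obtain $v_{n+1}\in\cR^\circ_\delta$ from $v_n=(u_n,w_n)$ by Lemma \ref{lem:build}.3. Admissibility is preserved: if $\delta w_{n+1}\ge L(x)$, then $f(\alpha(v_{n+1}))<f(\alpha(v_n))<\delta u_{n+1}$. Since $\alpha(v_n)<\beta$,
\[
(1-\delta)\mu\le w_n-w_{n+1}\le g(1)\,\frac{1-\delta}{1-\beta}.
\]
By the first inequality there is a last $n$ with $\delta w_n\ge L(x)$. By the second and Proposition \ref{prop:reg}.2, this $w_n$ tends to $L(x)$. Also $\delta u_n>f(\alpha(v_n))\ge f(x)$. Any limit point of these pairs $v_n$ is as required.

\textbf{Step 3.} \emph{Let $v=(u,w)\in E$ with $w=L(\alpha)$ and $\alpha\in(0,1)$. Then:}
\begin{itemize}
\item[(a)] \emph{If $u=f(x)$ with $x\in(0,1)$, then $xv+(1-x)\Gamma(x)\in E$.}
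\item[(b)] \emph{If $u>f(\alpha)$, there are arbitrarily small $r,s>0$ with $v-(r,s)\in E$.}
\item[(c)] \emph{If $v-(r,s)\in E$ and $0<r<u-f(\alpha)$, then $v-\big((1-\lambda)r,\ \alpha s\big)\in E$, where}
\begin{equation}\label{eq:lambda}
\lambda=(1-\alpha)\,\frac{F(\alpha)-f(\alpha)}{u-f(\alpha)} .
\end{equation}
\end{itemize}

Choose $v_\delta\in\cR_\delta^\circ$ with $v_\delta\to v$. For (a), Step 2 gives $v'_\delta\in\cR^\circ_\delta$ whose second coordinate tends to $L(x/2)<L(x)$. Apply Lemma \ref{lem:build}.1 and pass to the limit. For (c), choose $v'_\delta\in\cR^\circ_\delta$ tending to $v-(r,s)$. The hypotheses of Lemma \ref{lem:build}.2 hold strictly in the limit, so they hold for $\delta$ close to $1$. Again pass to the limit.

For (b), take a small closed square $B$ centered at $v$. For $\delta$ close to $1$ every point of $B$ is admissible, and on $B$ the functions $\alpha(\cdot)$ and $\lambda(\cdot)$ stay in fixed compact subsets of $(0,1)$ and $(0,\infty)$. So there are constants $0<k<K$ such that Lemma \ref{lem:build}.3, applied to a point of $B\cap\cR_\delta^\circ$, lowers each coordinate by an amount between $k(1-\delta)$ and $K(1-\delta)$. Apply it $\lfloor\varepsilon/(1-\delta)\rfloor$ times, starting from $v_\delta$. For small $\varepsilon>0$ all iterates stay in $B$. Any limit point of the last iterates has the form $v-(r,s)\in E$ with $r,s\in[k\varepsilon,K\varepsilon]$.

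\textbf{Step 4.} \emph{Item [3].} Fix $x_0\in(0,1)$ and put $z=\Gamma(x_0)$. The functions $F$ and $L$ are continuous and strictly increasing, and they have positive derivatives at $x_0$. So the slopes of the chords from $z$ to $\Gamma(x)$, for $x_0<x\le1$, all lie in $(\kappa,1/\kappa)$ for some $\kappa\in(0,1)$. These points $\Gamma(x)$ are therefore interior to the convex cone
\[
C=\big\{z+(y_1,y_2)\;:\;\kappa y_1\le y_2\le y_1/\kappa\big\}.
\]
By Step 2 with $x$ close to $1$, the compact set $E\cap C$ contains a point with second coordinate below $g(1)$. Let $v=(u,w)$ be a point of $E\cap C$ with the smallest $w$ and, among these, the largest $u$. We show that $v=z$.

Suppose not. Then $u>F(x_0)>f(x_0)$, and $w=L(\alpha)$ with $x_0<\alpha<1$.

If $u\le f(\alpha)$, then $u=f(x)$ with $x_0<x\le\alpha$. By (a) and convexity of $C$, the point $xv+(1-x)\Gamma(x)$ lies in $E\cap C$. Its second coordinate is at most $w$. Its first coordinate exceeds $u$, because $F(x)>f(x)$. This contradicts the choice of $v$.

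So $u>f(\alpha)$. Take small $r,s>0$ as in (b), and define $\lambda>0$ by \eqref{eq:lambda}. Put
\[
v^n=v-\big((1-\lambda)^nr,\ \alpha^ns\big),\qquad n=0,1,2,\ldots
\]
By (b) and (c), $v^0$ and $v^1$ lie in $E$. If $\lambda<1$, repeated use of (c) shows that every $v^n$ lies in $E$, and $v^n\to v$. All these points have second coordinate below $w$. We reach a contradiction by finding one of them in $E\cap C$.
\begin{itemize}
\item If $v$ is interior to $C$, then $v^0\in C$ for small $r,s$.
\item Suppose that $v$ lies on the right edge $y_2=\kappa y_1$. The interior point $\Gamma(\alpha)$ has the same height as $v$, so $u>F(\alpha)$. By \eqref{eq:lambda}, $\alpha<1-\lambda<1$. For large $n$ we have $\alpha^ns<\kappa(1-\lambda)^nr$, and so $v^n\in C$.
\item Suppose that $v$ lies on the left edge $y_2=y_1/\kappa$. Then $u<F(\alpha)$, so $1-\lambda<\alpha$. If $\lambda<1$, then $(1-\lambda)^nr<\kappa\alpha^ns$ for large $n$, and so $v^n\in C$. If $\lambda\ge1$, this inequality holds for $n=1$, and $v^1\in C$ for small $r,s$.
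\end{itemize}
In the last two cases the other inequality defining $C$ is strict at $v$, so it holds at the nearby point as well. We conclude that $z=v\in E$.

\textbf{Step 5.} \emph{Item [2].} Let $x\in(0,1)$ and $\mu/L(x)<\rho\le1$. By [3] there are $v_\delta=(u_\delta,w_\delta)\in\cR_\delta$ with $v_\delta\to\Gamma(x)$ as $\delta\to1$. Choose integers $n_\delta\ge0$ with $\delta^{n_\delta}\to\rho$. For $\delta$ close to $1$ we have $\delta^{n_\delta}w_\delta>\mu$, so Lemma \ref{lem:build}.4 can be applied $n_\delta$ times. Thus $\delta^{n_\delta}v_\delta\in\cR_\delta$, and these points tend to $\rho\Gamma(x)$.

Such points $\rho\Gamma(x)$ are dense in the compact set $S$, and the functions $\dist(\cdot,\cR_\delta)$ are 1-Lipschitz. Hence these functions converge to zero uniformly on $S$. \qed

\section*{Appendix}

\subsection*{An auxiliary lemma}

\begin{lemma}\label{lem:convex}
If $\varphi=f\circ g^{-1}$ is convex or concave, then $S$ is convex.
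\end{lemma}

\begin{proof}
Let $\varphi$ be convex. As $\varphi(0)=0$, the ratio $f/g$ is nondecreasing. So is $F(x)/L(x)$, which is the average of $f/g$ over $[x,1]$ with weight $g$. The points of $S$ at height $w=L(\alpha)$ have first coordinates $wF(x)/L(x)$ with $\alpha\le x\le1$. With $\psi=F\circ L^{-1}$, this gives
\[
S=\big\{(u,w)\;:\;\mu\le w\le g(1),\ \ \psi(w)\le u\le wf(1)/g(1)\big\}.
\]
For $x\in(0,1)$ we have
\[
\psi'(L(x))=\frac{F(x)-f(x)}{L(x)-g(x)}=\frac{\int_{g(x)}^{g(1)}\big(1-g^{-1}(y)\big)\varphi'(y)\,dy}{\int_{g(x)}^{g(1)}\big(1-g^{-1}(y)\big)\,dy}.
\]
This is the average of the nondecreasing function $\varphi'$ over $[g(x),g(1)]$, with a weight that does not depend on $x$. It is therefore nondecreasing in $x$. Hence $\psi$ is convex, and so is $S$. If $\varphi$ is concave, the two bounds on $u$ change places and $\psi$ is concave, with the same conclusion.
\end{proof}

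\end{document}
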